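\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ox}{\overline{x}}

\begin{document}

\title[Cumulative buffer approximation]{Sharp limits of the cumulative buffer approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper considers a single server with $\ell$ priority buffers. Units have length one and independent random classes, and the numbers of possible departures between successive arrivals are independent and identically distributed, as in the $GI/M^C/1$ queue. Abramov proposed to choose the buffer quotas from the geometric distributions of the cumulative buffer contents. We determine how accurate such a choice can be. In every stable system with infinite buffers, the content of each buffer seen by arrivals is stochastically smaller than a geometric variable with four times its mean. This gives explicit quotas for both finite and infinite buffers. As the permitted overflow probability tends to zero, they exceed the optimal quotas by a factor of at most $4$ in each buffer and at most $\kappa_\ell$ in total, where $\kappa_1=1$ and $\kappa_{\ell+1}=(1+\kappa_\ell/4)^2$. Pairs of $GI/M^C/1$ systems show that no rule based only on the distributions of the cumulative contents has smaller constants, for any $\ell\geq2$, any $C$ and any load less than $1$.
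\end{abstract}
\maketitle

\section{Introduction}

\subsection{Approach}
A link that carries several classes of traffic often keeps a separate buffer for each class and serves the buffers in order of priority. Its designer must decide how large each buffer should be for overflow to be rare. The content of a low priority buffer has a complicated distribution. The total content of the first $k$ buffers, called the $k$th \emph{cumulative} buffer content, is an ordinary queue and is often used in its place, as in the empty-buffer approximation of Berger and Whitt \cite{BW}. Abramov \cite{Ab} developed this idea for renewal input and exponential service in batches of size $C$. There every cumulative content is geometric, and Sections 7 and 8 of \cite{Ab} use these geometric distributions to approximate the optimal quotas. The error of the approximation is not estimated.

When the input is completely specified, much is known about low priority tails. Decay rates were found by Kulkarni and Gautam \cite{KG}, by Bertsimas, Paschalidis and Tsitsiklis \cite{BPT} and, for Gaussian input, by Mandjes and van Uitert \cite{MU}. Abate and Whitt \cite{AW97} obtained exact asymptotics for $M/G/1$ waiting times, and Zuk and Kirszenblat \cite{ZK} give explicit queue-length distributions for Markovian models. The work closest to our setting is that of Nuyens and Zwart \cite{NZ}. They split one renewal stream at random into two classes, express the decay rate of the low priority waiting time as a constrained maximum, and show that it lies between the decay rates of the busy period and of the workload.

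We ask how much of this information the distributions of the cumulative contents retain. As in Whitt's study \cite{Wh} of two-moment approximations, an approximation is judged by all systems that are consistent with its data. To our knowledge the following results are new. They concern the system of Section \ref{system}, whose units have length one and independent classes.

\smallskip
1. \emph{The mean of a priority buffer controls its whole tail.} If $m^{(k)}$ is the mean of the stationary content $\Q^{(k)}$ of the $k$th infinite buffer before an arrival, then
\begin{equation}\label{four}
\PP\{\Q^{(k)}\geq n\}\leq\left(\frac{4m^{(k)}}{1+4m^{(k)}}\right)^n,\qquad n=0,1,\ldots.
\end{equation}
This holds for every interarrival distribution, every stable load and every number of classes. The constant $4$ cannot be reduced.

\smallskip
2. \emph{A lower bound for every cumulative approximation.} At any load less than $1$ and for any $\ell\geq2$, we construct two $GI/M^C/1$ systems with the same arrival rates, the same server and the same distribution of each cumulative content. For small overflow probabilities, their optimal quotas for the last buffer differ by a factor arbitrarily close to $4$. An explicit rule attains the factor $4$. For the sum of the quotas, and rules that use the cumulative distributions but not the class probabilities, the optimal factor is $\kappa_\ell$, where
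\begin{equation}\label{kappa}
\kappa_1=1,\qquad \kappa_{k+1}=\left(1+\frac{\kappa_k}{4}\right)^2 .
\end{equation}
Thus $\kappa_2=25/16$, $\kappa_3=(89/64)^2$, and $\kappa_\ell$ increases to $4$.

\smallskip
3. \emph{The cost of separate buffers.} Under heavy load, for any interarrival distribution with finite variance and small overflow probabilities, $\ell$ separate buffers need $\kappa_\ell$ times the memory of one shared buffer when the class probabilities are least favourable.

\subsection{Convention on the notation}
As in \cite{Ab}, a superscript $(k)$ refers to the $k$th class alone and a subscript $k$ to the first $k$ classes together. Thus $\Q_k=\Q^{(1)}+\ldots+\Q^{(k)}$ and $\pi_k=\pi^{(1)}+\ldots+\pi^{(k)}$, with $\Q_0=0$ and $\pi_0=0$. Buffer contents are observed immediately before arrivals. We write
\[
M(x)=\frac{1}{\log(1+1/x)},\qquad x>0,
\]
so that a geometric variable with mean $x$ is at least $n$ with probability $\mathrm{e}^{-n/M(x)}$.

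\subsection{Description of the system}\label{system}
The $n$th arriving unit has length one and class $K_n\in\{1,\ldots,\ell\}$. Between the $n$th arrival and the next one, an autonomous server offers $X_n$ possible departures. Each of them removes a unit from the nonempty buffer with the smallest index, if there is one. The sequences $(K_n)$ and $(X_n)$ are independent, and each is independent and identically distributed. Put $\pi^{(k)}=\PP\{K_1=k\}$ and $R(z)=\E z^{X_1}$. Throughout the paper we assume
\[
\pi^{(k)}>0\ \text{ for all }k,\qquad R(0)>0,\qquad \E X_1>1 .
\]
The main example is the $GI/M^C/1$ system of \cite[Section 5]{Ab}. Its interarrival times have mean $1/\lambda$ and Laplace--Stieltjes transform $\widehat B$, and batches of $C$ possible departures occur at the points of a Poisson process of rate $\mu$. Then $R(z)=\widehat B(\mu-\mu z^C)$, and $\E X_1>1$ means that $\rho=\lambda/(C\mu)<1$.

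The $k$th buffer has a nonnegative integer quota $N^{(k)}$. In the \emph{finite buffers model} a unit of class $k$ that finds $N^{(k)}$ units in its buffer is lost. In the \emph{infinite buffers model} all units are admitted. In either model $J^{(k)}$ is the stationary probability that an arrival has class $k$ and finds at least $N^{(k)}$ units in the $k$th buffer. For given cost rates $\alpha^{(k)}>0$,
\[
J=\alpha^{(1)}J^{(1)}+\ldots+\alpha^{(\ell)}J^{(\ell)}.
\]

The symbols $\Q^{(k)}$ and $\Q_k$ denote stationary contents of infinite buffers. It is known that $\PP\{\Q_k\geq n\}=\varsigma_k^n$ for certain \emph{roots} $0<\varsigma_1<\ldots<\varsigma_\ell<1$ (see \cite[Theorem 5.1]{Ab} and Section \ref{cumul}). With $m_0=0$, put
\[
m_k=\frac{\varsigma_k}{1-\varsigma_k},\qquad m^{(k)}=m_k-m_{k-1}=\E\Q^{(k)},\qquad u_k=\frac{m_{k-1}}{m_k}.
\]
The ratios $u_k$ are the weights $p_{k,1}$ of \cite[Section 7]{Ab}.

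\subsection{Formulation of the problem}\label{problem}
Fix $\ell$, $\lambda$, $\mu$, $C$, the cost rates and one of the two buffers models. Consider all $GI/M^C/1$ systems with these parameters. For a given system let $N_*^{(k)}(\varepsilon)$ be the least value of $N^{(k)}$, and $N_*(\varepsilon)$ the least value of $\sum_kN^{(k)}$, over all quota vectors with $J\leq\varepsilon$.

A \emph{cumulative rule} is any function that assigns quotas to $\varepsilon$ and $\varsigma_1,\ldots,\varsigma_\ell$. An \emph{informed} cumulative rule may also use the class probabilities. The procedure for infinite buffers in \cite[Section 8.1]{Ab} is of this kind. A rule is \emph{safe} if in each system its quotas satisfy $J\leq\varepsilon$ for all sufficiently small $\varepsilon$. Its \emph{buffer ratio} and \emph{total ratio} are the suprema over all systems of
\[
\max_k\limsup_{\varepsilon\to0}\frac{N^{(k)}(\varepsilon)}{N_*^{(k)}(\varepsilon)}
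\qquad\text{and}\qquad
\limsup_{\varepsilon\to0}\frac{\sum_kN^{(k)}(\varepsilon)}{N_*(\varepsilon)} .
\]
The problem is to find the smallest ratios that a safe rule can have.

\subsection{Mathematical ideas of the paper}
After a change of variable, all the roots solve equations $h(s)=\pi_k$ for a single function $h$. The optimal quota of the $k$th buffer depends on the values of $h$ to the left of the $k$th root, which a cumulative rule does not see. The function $h$ need not be convex. Nevertheless it lies everywhere above its tangent at each root, and so the worst case for given roots is that of a linear $h$. The best case is that of a linear $sh(s)$. We realize both cases, with matching data, by Poisson sources interrupted on several time scales.

\subsection{Organization of the paper}
Section \ref{cumul} proves the tangent inequality. Section \ref{quotas} gives the optimal quotas of a completely specified system. The bounds for individual buffers are proved in Section \ref{bounds}, and the extremal systems are constructed in Section \ref{extremal}. Section \ref{best} solves the problem of Section \ref{problem}, and Section \ref{concl} contains concluding remarks. Two auxiliary proofs are placed in the appendices.

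\section{The cumulative buffer contents}\label{cumul}
Define
\[
\psi(s)=\frac{1}{R\big(1/(1+s)\big)}-1\quad(s\geq0),\qquad h(s)=\frac{\psi(s)}{s}\quad(s>0).
\]
The function $\psi$ is continuous and strictly increasing, $\psi(0)=0$, and $\psi$ is analytic on $(0,\infty)$.

\begin{lem}\label{tangent}
For each $p\in(0,1]$ there is a unique $\sigma>0$ with $h(\sigma)=p$. The difference $h(s)-p$ has the sign of $\sigma-s$. Moreover, $h'(\sigma)<0$ and
\begin{equation}\label{tang}
h(s)\geq p+h'(\sigma)(s-\sigma)\qquad\text{for all }s>0 .
\end{equation}
\end{lem}

\begin{proof}
The function $pR/(1-(1-p)R)$ is the generating function of a geometric sum of copies of $X_1$. It satisfies our assumptions on $R$, and its function $h$ is the original one divided by $p$. So we may take $p=1$.

The function
\[
T(z)=\frac{1-R(z)}{1-z}=\sum_{n\geq0}\PP\{X_1>n\}z^n
\]
increases strictly from $T(0)<1$ to $T(1-)>1$. Let $\varsigma\in(0,1)$ solve $T(\varsigma)=1$, and put
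\[
G(z)=\frac{T(z)-T(\varsigma)}{z-\varsigma},\qquad F(z)=\varsigma\,G(z)\,\frac{z}{R(z)} .
\]
The power series of $G$ has nonnegative coefficients, so $G$ is positive and nondecreasing on $(0,1)$. Since $z-R(z)=(1-z)(T(z)-1)$, the ratio $z/R(z)$ is less than $1$ on $(0,\varsigma)$ and greater than $1$ on $(\varsigma,1)$. Hence $F(z)-F(\varsigma)$ has the sign of $z-\varsigma$.

Now put $z=1/(1+s)$ and $\varsigma=1/(1+\sigma)$. Then $h(s)=zT(z)/R(z)$ and $\sigma-s=(z-\varsigma)/(z\varsigma)$. Therefore
\begin{equation}\label{factor}
h(s)-1=\frac{T(z)-1}{R(z)}=(\sigma-s)F(z).
\end{equation}
This gives the statement on signs and $h'(\sigma)=-F(\varsigma)<0$. Inequality \eqref{tang} reads $(\sigma-s)(F(z)-F(\varsigma))\geq0$, which has just been shown.
\end{proof}

Let $s_k$ solve $h(s_k)=\pi_k$, so that $s_1>\ldots>s_\ell$. For $0\leq k\leq\ell$ consider the random walks
\[
S_k(n)=\sum_{i=1}^n\big(\mathbf{I}\{K_i\leq k\}-X_i\big),\qquad S_k(0)=0 .
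\]
If the infinite buffers are initially empty, the $k$th cumulative content after $n$ steps is $S_k(n)-\min_{j\leq n}S_k(j)$; compare \cite[Section 2]{Ab}. Reversing the steps and letting $n\to\infty$, we may represent the stationary contents, jointly in $k$, as
\begin{equation}\label{sup}
\Q_k=\max_{n\geq0}S_k(n).
\end{equation}
For $k\geq1$ the walk $S_k$ tends to $-\infty$, its upward steps have size one, and $(1+s_k)^{S_k(n)}$ is a martingale. Optional stopping gives $\PP\{\Q_k\geq n\}=(1+s_k)^{-n}$. Thus
\[
\varsigma_k=\frac1{1+s_k},\qquad m_k=\frac1{s_k},\qquad u_k=\frac{s_k}{s_{k-1}}\quad(k\geq2).
\]

The $k$th individual buffer is governed by the function
\[
W_k(s)=\frac{\psi(s)-\pi_{k-1}s}{\pi^{(k)}},
\]
which satisfies $W_k(0)=0$ and $W_k(s_k)=s_k$. For $k\geq2$ we compare it with a parabola $V_k$ that depends only on the roots:
\begin{equation}\label{WV}
W_k(s)=s\,\frac{h(s)-h(s_{k-1})}{h(s_k)-h(s_{k-1})},\qquad V_k(s)=s\,\frac{s_{k-1}-s}{s_{k-1}-s_k}.
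\end{equation}

\begin{lem}\label{parabola}
For $k\geq2$ we have $W_k\geq V_k$ on $[0,s_k]$ and $0\leq W_k\leq V_k$ on $[s_k,s_{k-1}]$.
\end{lem}

\begin{proof}
By \eqref{tang}, $h$ has a supporting line at every point of $[s_\ell,\infty)$, so it is convex there. Consider the line through the points of its graph with abscissas $s_k$ and $s_{k-1}$. Between these points $h$ is at least $h(s_{k-1})$ and lies below the line. The slope of the line is at least $h'(s_k)$, so \eqref{tang} shows that $h$ lies above the line on $(0,s_k]$. Replacing $h$ by the line in \eqref{WV} turns $W_k$ into $V_k$.
\end{proof}

\section{The formula for the optimal quotas}\label{quotas}
Put
\begin{equation}\label{wk}
w_k=\max_{0\leq s\leq s_k}W_k(s),\qquad x^{(k)}=\frac1{w_k}.
\end{equation}

\begin{lem}\label{rate}
The following statements hold in both buffers models.

\textup{(a)} For all $k$ and $n\geq0$, the stationary probability that an arrival finds at least $n$ units in the $k$th buffer is at most $(1+w_k)^{-n}$.

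\textup{(b)} If $\varepsilon\to0$ along a sequence and the quotas $N^{(k)}(\varepsilon)$ satisfy $J\leq\varepsilon$, then
\[
\liminf\frac{N^{(k)}(\varepsilon)}{\log(1/\varepsilon)}\geq M(x^{(k)}),\qquad k=1,\ldots,\ell .
\]
\end{lem}

Formula \eqref{wk} is the queue-length counterpart of \cite[Theorem 3.1]{NZ}, and the lemma follows by standard methods, namely Kingman's martingale argument \cite{Ki} and a change of measure. Since we need it for finite buffers as well, a proof is given in Appendix A.

By (a), for $\varepsilon<\min_k\alpha^{(k)}$ any quotas with
\begin{equation}\label{suff}
N^{(k)}\geq M(x^{(k)})\log(\alpha^{(k)}/\varepsilon),\qquad k=1,\ldots,\ell,
\end{equation}
satisfy $J\leq\sum_k\pi^{(k)}\varepsilon=\varepsilon$. Together with (b) this gives, as $\varepsilon\to0$,
\begin{equation}\label{opt}
N_*^{(k)}(\varepsilon)\sim M(x^{(k)})\log\frac1\varepsilon,\qquad
N_*(\varepsilon)\sim\sum_{k=1}^\ell M(x^{(k)})\log\frac1\varepsilon .
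\end{equation}

The next lemma allows us to pass from $x^{(k)}$ to $M(x^{(k)})$.

\begin{lem}\label{M}
The function $g(x)=M(x)-x$ satisfies $0<g(x)<\frac12$, and $g(x')\leq\frac32g(x)$ whenever $x\leq x'\leq4x$.
\end{lem}

\begin{proof}
Positivity follows from $\log(1+1/x)<1/x$. With $y=1/(2M(x))$ put
\[
v=M(x)^2-x(1+x)=\frac14\left(\frac1{y^2}-\frac1{\sinh^2y}\right).
\]
Successive nonzero Taylor coefficients of $\sinh^2y$ have ratios $4/((2n+1)(2n+2))\leq\frac13$, $n\geq1$. Hence $(1-y^2/3)\sinh^2y\leq y^2$, that is, $v\leq\frac1{12}$. It follows that $g<\frac12$, and then $v=g^2+x(2g-1)\leq g^2$. Since $g'(x)=v/(x(1+x))$, we obtain
\[
\frac{xg'(x)}{g(x)}\leq\frac{\max\{v,0\}}{g(x)}\leq\sqrt{\max\{v,0\}}\leq\frac1{\sqrt{12}} .
\]
Integration gives $g(x')/g(x)\leq4^{1/\sqrt{12}}<\frac32$.
\end{proof}

\section{Bounds for the individual buffer contents}\label{bounds}

\subsection{Main result}
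Define
\[
f(u)=\begin{cases}1,&0\leq u\leq\frac12,\\ 4u(1-u),&\frac12\leq u<1,\end{cases}
\qquad\qquad \ox^{(k)}=m_kf(u_k).
\]
The number $\ox^{(k)}$ depends only on the roots.

\begin{thm}\label{main}
For every system of Section \ref{system} and every $k$,
\begin{equation}\label{two}
m^{(k)}\leq x^{(k)}\leq\ox^{(k)}<4m^{(k)} .
\end{equation}
In particular, \eqref{four} holds. Furthermore,
\begin{equation}\label{sum}
\sum_{k=1}^\ell\ox^{(k)}\leq\kappa_\ell\, m_\ell ,
\end{equation}
with equality when $u_k=(4+\kappa_{k-1})/8$ for $k=2,\ldots,\ell$.
\end{thm}

\begin{proof}
Summing the bound of Lemma \ref{rate}(a) over $n\geq1$ gives $m^{(k)}\leq x^{(k)}$. For $k=1$ the function $W_1$ is increasing, so $x^{(1)}=m_1=\ox^{(1)}$.

Let $k\geq2$. The maximum of $V_k$ on $[0,s_k]$ is attained at $\min\{s_k,s_{k-1}/2\}$. It equals $s_k$ if $u_k\leq\frac12$ and $s_k/(4u_k(1-u_k))$ otherwise. By Lemma \ref{parabola},
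\begin{equation}\label{maxV}
w_k\geq\max_{0\leq s\leq s_k}V_k(s)=\frac1{\ox^{(k)}} .
\end{equation}
The ratio $\ox^{(k)}/m^{(k)}$ equals $1/(1-u_k)\leq2$ in the first case and $4u_k<4$ in the second. This proves \eqref{two}, and \eqref{four} follows from Lemma \ref{rate}(a).

Put $\Sigma_k=(\ox^{(1)}+\ldots+\ox^{(k)})/m_k$. Then $\Sigma_1=1$ and $\Sigma_k=f(u_k)+u_k\Sigma_{k-1}$. For $0<\kappa<4$ the function $f(u)+\kappa u$ is largest at $u=(4+\kappa)/8$, where it equals $(1+\kappa/4)^2<4$. Induction gives \eqref{sum} and the case of equality.
\end{proof}

\subsection{The generating function}
The same comparison bounds the generating function of $\Q^{(k)}$. Let
\[
c(y)=\frac2{1+\sqrt{1-4y}}=1+y+2y^2+5y^3+\ldots
\]
be the generating function of the Catalan numbers. It is familiar in queueing theory from the transient behaviour of reflected Brownian motion \cite{AW87}. Its radius of convergence $\frac14$ accounts for the constant in \eqref{four}.

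\begin{thm}\label{catalan}
For every system of Section \ref{system} and every $k$, write $m=m^{(k)}$ and $u=u_k$. Then
\begin{equation}\label{gf}
\E(1+w)^{\Q^{(k)}}\leq\frac1{1-mw\,c(umw)},\qquad0\leq w<\frac1{\ox^{(k)}} .
\end{equation}
In particular, $\E(1+w)^{\Q^{(k)}}\leq c(mw)$ for $0\leq w\leq1/(4m)$, and $\operatorname{Var}\Q^{(k)}\leq m+(1+2u)m^2$.
\end{thm}

\begin{proof}
For $k=1$ there is equality in \eqref{gf}. Let $k\geq2$. By continuity we may assume $w\neq0$ and $w\neq s_k$. By \eqref{maxV} the equations $W_k=w$ and $V_k=w$ have solutions in $(0,s_{k-1})$. Denote the largest ones by $s$ and $s^\circ$ respectively. It is shown in Appendix B that
\begin{equation}\label{exact}
\E(1+w)^{\Q^{(k)}}=\frac{1-w/s}{1-w/s_k}.
\end{equation}

We use Lemma \ref{parabola}. If $w<s_k$, then $s>s_k$, so $V_k(s)\geq w$ and $s\leq s^\circ$. If $w>s_k$, then $u>\frac12$ and $s^\circ<s_k$, so $W_k(s^\circ)\geq w$ and $s\geq s^\circ$. The denominator in \eqref{exact} is positive in the first case and negative in the second. In both cases, replacing $s$ by $s^\circ$ gives an upper bound.

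Put $\tau=s^\circ/s_{k-1}$. The equation $V_k(s^\circ)=w$ becomes $\tau(1-\tau)=umw$, so $\tau=1/c(umw)$. Also
\[
1-\frac w{s^\circ}=\frac{\tau-u}{1-u},\qquad1-\frac w{s_k}=\frac{(\tau-u)(\tau+u-1)}{u(1-u)} .
\]
The quotient of these expressions is $u/(\tau+u-1)=1/(1-mw/\tau)$, which proves \eqref{gf}. The second assertion follows because $c$ is increasing and $c(y)=1/(1-yc(y))$. Finally, the two sides of \eqref{gf} agree to first order at $w=0$. The terms of second order give $\E\binom{\Q^{(k)}}2\leq(1+u)m^2$, which is the bound for the variance.
\end{proof}

\subsection{Particular case}
For the $M/M/1$ system $h(s)=1/(\rho(1+s))$ and $\varsigma_k=\rho_k$, where $\rho_k=\rho\pi_k$. If $\rho_k^2\leq\rho_{k-1}$, then \eqref{wk} gives
\[
x^{(k)}=\frac{\rho_k-\rho_{k-1}}{(1-\sqrt{\rho_{k-1}})^2},\qquad
\frac{x^{(k)}}{m^{(k)}}=(1+\sqrt{\rho_{k-1}})^2\,\frac{1-\rho_k}{1-\rho_{k-1}} .
\]
The first expression is the known Markovian decay parameter (see \cite[formula (79)]{ZK}), so in this case the constant $4$ can be read from an existing formula. Theorem \ref{main} shows that no interarrival distribution and no batch size can exceed it.

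\section{Extremal systems}\label{extremal}
All our examples rest on one lemma. Let $u_2,\ldots,u_\ell\in(0,1)$ be prescribed, and define $t_1>\ldots>t_\ell=1$ by $t_k/t_{k-1}=u_k$. Given a distribution of $X_1$, let $\delta$ solve $h(\delta)=1$ and choose the class probabilities by
\begin{equation}\label{classes}
\pi_k=h(\delta t_k),\qquad k=1,\ldots,\ell .
\end{equation}
By Lemma \ref{tangent} we have $0<\pi_1<\ldots<\pi_\ell=1$ and $s_k=\delta t_k$. So the system has the prescribed ratios $u_k$.

\begin{lem}\label{limit}
Consider a sequence of such systems with fixed $t_1,\ldots,t_\ell$. Attach to each of them a number $\gamma>0$, and put $H(t)=t\,(h(\delta t)-1)/\gamma$.

\textup{(i)} If $H(t)\to t(1-t)$ uniformly on $(0,t_1]$, then $x^{(k)}/\ox^{(k)}\to1$ for all $k$.

\textup{(ii)} If $H(t)\to1-t$ for each $t\in(0,t_1]$, then $x^{(k)}/m^{(k)}\to1$ for all $k$.
\end{lem}

\begin{proof}
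Both ratios equal $1$ for $k=1$. For $k\geq2$, \eqref{WV} gives
\[
\frac{W_k(\delta t)}{\delta}=\frac{H(t)-tH(t_{k-1})/t_{k-1}}{H(t_k)/t_k-H(t_{k-1})/t_{k-1}} .
\]
In case (i) this converges uniformly to $t(t_{k-1}-t)/(t_{k-1}-t_k)$, which is $V_k(\delta t)/\delta$. The maxima over $0\leq t\leq t_k$ therefore converge, and the claim follows from \eqref{maxV}. In case (ii) the limit is $(1-t/t_{k-1})/(1/t_k-1/t_{k-1})$, and $1/t_k-1/t_{k-1}=\delta m^{(k)}$. Since $t$ may be arbitrarily small, $\liminf w_km^{(k)}\geq1$. The reverse inequality is contained in \eqref{two}.
\end{proof}

\subsection{General autonomous service}
For the general model, both ends of the interval $[m^{(k)},\ox^{(k)}]$ are sharp at every vector of roots.

\begin{thm}\label{general}
Let $0<\varsigma_1<\ldots<\varsigma_\ell<1$. Among the systems of Section \ref{system} with these roots there is a sequence along which $x^{(k)}\to\ox^{(k)}$ for all $k$, and a sequence along which $x^{(k)}\to m^{(k)}$ for all $k$.
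\end{thm}

\begin{proof}
Write $\varsigma=\varsigma_\ell$. Here $\delta=s_\ell$ is fixed and $t_k=s_k/s_\ell$. For the first sequence take $R(z)=z+\eta(1-z)(\varsigma-z)$ with $\eta\downarrow0$. In \eqref{factor} we then have $G\equiv\eta$, and $z/R(z)\to1$ uniformly on $[\varsigma_1,1]$. So condition (i) holds with $\gamma=\eta\varsigma\delta$.

For the second sequence take $R(z)=1-(1-\varsigma)(1-z^n)/(1-\varsigma^n)$ with $n\to\infty$. Then $R(\varsigma)=\varsigma$, and $\psi(s)\to\delta$ for every $s>0$. So condition (ii) holds with $\gamma=1$.
\end{proof}

\subsection{$GI/M^C/1$ systems under a fixed load}
By a \emph{pair} we mean two $GI/M^C/1$ systems with the same $\lambda$, $\mu$, $C$ and the same roots. They have common values $m^{(k)}$ and $\ox^{(k)}$. Their values \eqref{wk} are denoted by $x_{\mathrm I}^{(k)}$ and $x_{\mathrm{II}}^{(k)}$.

\begin{thm}\label{pairs}
Fix $\ell\geq2$ and $\lambda$, $\mu$, $C$ with $\rho<1$.

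\textup{(a)} For any prescribed $u_2,\ldots,u_\ell\in(0,1)$ there is a sequence of pairs such that, for all $k$,
\begin{equation}\label{pairlim}
m^{(k)}\to\infty,\qquad\frac{x_{\mathrm I}^{(k)}}{\ox^{(k)}}\to1,\qquad\frac{x_{\mathrm{II}}^{(k)}}{m^{(k)}}\to1 .
\end{equation}
If $\ell=2$, the two systems of each pair also have the same class probabilities.

\textup{(b)} For any prescribed $u_\ell\in(0,1)$ there is a sequence of pairs, with the same class probabilities within each pair, such that \eqref{pairlim} holds for $k=\ell$.
\end{thm}

\begin{proof}
Choose the unit of time so that $C\mu=1$. The mean interarrival time must then be $1/\rho$. Consider a Poisson source of rate $1/a_0$ that, while it is active, is switched off at rate $a_j\beta_j/a_0$ for an exponential time with parameter $\beta_j$. Here $j$ runs over a finite set and all parameters are positive. The arrivals form a renewal process with mean interarrival time $a_0+\sum_ja_j$ and
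\[
\widehat B(y)=\Big(1+a_0y+\sum_j\frac{a_j\beta_jy}{\beta_j+y}\Big)^{-1}.
\]
Put $y(s)=(1-(1+s)^{-C})/C=s+O(s^2)$. For this source
\[
h=a_0e_\infty+\sum_ja_je_{\beta_j},\qquad e_\infty(s)=\frac{y(s)}s,\qquad e_\beta(s)=\frac{y(s)}s\cdot\frac\beta{\beta+y(s)} .
\]
Thus every finite combination of these functions that contains $e_\infty$ and has positive coefficients with sum $1/\rho$ is the function $h$ of an admissible input. Note that $0<e_\beta(s)\leq\beta/s$.

Fix $t_1>1$ and an integer $r\geq0$. For small $\delta$ we construct two such functions $h_{\mathrm I}$ and $h_{\mathrm{II}}$. They will equal $1$ at $\delta$, agree at $\delta t_1$ and at $1,\ldots,r$, and satisfy conditions (i) and (ii) of Lemma \ref{limit} respectively as $\delta\to0$. Write
\[
\eta=\sqrt\delta,\qquad a_*=\frac1\rho-1>0,\qquad\phi=\frac{e_\infty+e_1+\ldots+e_r}{2(r+1)} .
\]

\emph{The first input.} Let
\[
h_{\mathrm I}=\phi+a\,e_\eta+\Big(\frac1\rho-\frac12-a\Big)e_{\delta^2},
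\]
where $a$ is determined by the linear equation $h_{\mathrm I}(\delta)=1$. Uniformly in $0<t\leq t_1$,
\[
\phi(\delta t)=\tfrac12+O(\delta),\qquad e_\eta(\delta t)=1-\eta t+O(\delta),\qquad t\,e_{\delta^2}(\delta t)\leq\delta .
\]
Hence $a(1-\eta)=\frac12+O(\delta)$, all coefficients are positive for small $\delta$, and
\begin{equation}\label{first}
t\,(h_{\mathrm I}(\delta t)-1)=\frac\eta2\,t(1-t)+O(\delta)
\end{equation}
uniformly. This is condition (i) with $\gamma=\eta/2$.

\emph{The second input.} Put $b_*=t_1/(2a_*)$. For $b\in[b_*/2,2b_*]$ let
\[
h_{\mathrm{II}}=\phi+\sum_{j=1}^rd_je_j+a'e_{\sqrt\eta}+a''e_{b\eta\delta}.
\]
We impose $r+2$ linear conditions on $d_1,\ldots,d_r,a',a''$: that $h_{\mathrm{II}}(i)=h_{\mathrm I}(i)$ for $i=1,\ldots,r$, that $h_{\mathrm{II}}(\delta)=1$, and that the sum of all coefficients is $1/\rho$. As $\delta\to0$ this linear system converges, uniformly in $b$, to
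\[
\sum_jd_je_j(i)=0\quad(1\leq i\leq r),\qquad\sum_jd_j+a'=\frac12,\qquad\sum_jd_j+a'+a''=\frac1\rho-\frac12 .
\]
Up to positive row and column factors, $(e_j(i))$ is the Cauchy matrix $(1/(j+y(i)))$, so the limiting system is nonsingular. For small $\delta$ the solution therefore exists and is continuous in $b$. It tends uniformly to $d_j=0$, $a'=\frac12$, $a''=a_*$. In particular, after the terms of $\phi$ are collected, all coefficients of $h_{\mathrm{II}}$ are positive.

For fixed $t>0$ we have $e_j(\delta t)=1+O(\delta)$, $e_{\sqrt\eta}(\delta t)=1+O(\eta^{3/2})$ and $e_{b\eta\delta}(\delta t)=b\eta/t+O(\delta)$. Subtracting the values of $h_{\mathrm{II}}$ at $\delta t$ and at $\delta$ gives
\begin{equation}\label{second}
h_{\mathrm{II}}(\delta t)-1=a_*b\eta\Big(\frac1t-1\Big)+o(\eta),
\end{equation}
uniformly in $b$. By \eqref{first} and \eqref{second},
\[
h_{\mathrm{II}}(\delta t_1)-h_{\mathrm I}(\delta t_1)=\frac\eta2(t_1-1)\Big(1-\frac b{b_*}\Big)+o(\eta).
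\]
For small $\delta$ this difference has opposite signs at the two ends of the range of $b$. Choose $b$ so that it vanishes. Then \eqref{second} is condition (ii) with $\gamma=a_*b\eta$.

\emph{The class probabilities.} For (a) take $r=0$, use \eqref{classes} in each system and apply Lemma \ref{limit}. The numbers $m^{(k)}$ are fixed positive multiples of $1/\delta$. The value $\pi_1$ is common to the two systems, which proves the assertion for $\ell=2$.

For (b) take $r=\ell-2$ and $t_1=1/u_\ell$. Let $\pi_1,\ldots,\pi_\ell$ be the common values of $h_{\mathrm I}$ and $h_{\mathrm{II}}$ at the points $r,r-1,\ldots,1,\delta t_1,\delta$. Merging the first $\ell-1$ classes changes none of $x^{(\ell)}$, $\ox^{(\ell)}$ and $m^{(\ell)}$. So Lemma \ref{limit} for two classes completes the proof.
\end{proof}

\subsection{$GI/M^C/1$ systems under heavy load}
Under heavy load the upper bound is approached without any special choice of input. By \eqref{opt} for one class, a single buffer shared by all classes needs asymptotically $M(m_\ell)\log(1/\varepsilon)$ places. The cost of separating the buffers is therefore measured by
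\[
\Gamma=\frac{M(x^{(1)})+\ldots+M(x^{(\ell)})}{M(m_\ell)} .
\]

\begin{thm}\label{heavy}
Fix $\ell$, $C$ and an interarrival distribution with finite variance, and let $\mu\downarrow\lambda/C$. For any prescribed $u_2,\ldots,u_\ell\in(0,1)$, the class probabilities \eqref{classes} give $m^{(k)}\to\infty$ and $x^{(k)}/\ox^{(k)}\to1$ for all $k$. The supremum of $\Gamma$ over all class probabilities tends to $\kappa_\ell$.
\end{thm}

\begin{proof}
We use the notation of the proof of Lemma \ref{tangent}. At $\mu=\lambda/C$ we have $T(z)<T(1-)=1$ for all $z<1$. Hence $\varsigma\to1$, $\delta\to0$ and $m^{(k)}\to\infty$. Since the variance is finite, $R$ and $R''$ are jointly continuous in $\mu$ and $z\in[0,1]$. Let $2v>0$ be the value of $R''(1)$ at $\mu=\lambda/C$.

The number $G(z)$ is the second divided difference of $R$ at $z$, $\varsigma$ and $1$. So it equals $R''(\xi)/2$ for some $\xi\in[\min\{z,\varsigma\},1]$. Consequently $F(1/(1+\delta t))\to v$ uniformly in $0<t\leq t_1$. By \eqref{factor}, condition (i) of Lemma \ref{limit} holds with $\gamma=v\delta$.

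Lemma \ref{M} and Theorem \ref{main} give $\Gamma\leq\kappa_\ell+\ell/(2m_\ell)$ for all class probabilities, and $m_\ell=1/\delta$ does not depend on them. The choice $u_k=(4+\kappa_{k-1})/8$ gives $\Gamma\to\kappa_\ell$.
\end{proof}

In these examples the loads of the classes $2,\ldots,\ell$ are of the same order as $1-\rho$. For Poisson input this scaling of priorities was studied by Formentin and Swart \cite{FS}.

\section{The best approximation of the solution}\label{best}

\begin{thm}\label{minimax}
Fix $\ell\geq2$, the cost rates, and $\lambda$, $\mu$, $C$ with $\rho<1$. The following statements hold in both buffers models.

\textup{(a)} The cumulative rule
\begin{equation}\label{rule}
N^{(k)}=\Big\lceil M(\ox^{(k)})\log\frac{\alpha^{(k)}}\varepsilon\Big\rceil,\qquad k=1,\ldots,\ell,
\end{equation}
gives $J\leq\varepsilon$ for every $\varepsilon<\min_k\alpha^{(k)}$. Its buffer ratio is at most $4$ and its total ratio is at most $\kappa_\ell$.

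\textup{(b)} Every safe cumulative rule, even an informed one, has buffer ratio at least $4$.

\textup{(c)} Every safe cumulative rule has total ratio at least $\kappa_\ell$. For $\ell=2$ this holds for informed rules as well.
\end{thm}

\begin{proof}
(a) Since $M$ is increasing, \eqref{two} shows that the quotas satisfy \eqref{suff}. By \eqref{two} and Lemma \ref{M},
\[
M(\ox^{(k)})\leq\ox^{(k)}+\tfrac32g(m^{(k)})\leq4M(m^{(k)})\leq4M(x^{(k)}).
\]
Summing the first of these inequalities and using \eqref{sum} and $\kappa_\ell\geq\frac{25}{16}>\frac32$, we obtain
\[
\sum_kM(\ox^{(k)})\leq\kappa_\ell\sum_k\big(m^{(k)}+g(m^{(k)})\big)\leq\kappa_\ell\sum_kM(x^{(k)}).
\]
Both bounds on the ratios now follow from \eqref{opt}.

(b) Take a pair from Theorem \ref{pairs}(b) with $u_\ell>\frac12$. The rule assigns the same quotas to both systems. It is safe in the first, so Lemma \ref{rate}(b) gives $\liminf N^{(\ell)}(\varepsilon)/\log(1/\varepsilon)\geq M(x_{\mathrm I}^{(\ell)})$. By \eqref{opt} for the second system, the buffer ratio is at least $M(x_{\mathrm I}^{(\ell)})/M(x_{\mathrm{II}}^{(\ell)})$. Along the sequence of pairs this tends to $4u_\ell$, by \eqref{pairlim} and Lemma \ref{M}. Now let $u_\ell\uparrow1$.

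(c) Take the pairs of Theorem \ref{pairs}(a) with $u_k=(4+\kappa_{k-1})/8$. The same argument shows that the total ratio is at least $\sum_kM(x_{\mathrm I}^{(k)})/\sum_kM(x_{\mathrm{II}}^{(k)})$. This tends to $\sum_k\ox^{(k)}/m_\ell=\kappa_\ell$.
\end{proof}

Part (b) also shows that the constant in \eqref{four} is optimal. If \eqref{four} held with a constant $a<4$, the quotas $\lceil M(am^{(k)})\log(\alpha^{(k)}/\varepsilon)\rceil$ would be safe for infinite buffers. Lemma \ref{rate}(b) would then give $x^{(k)}\leq am^{(k)}$, which fails in the first systems of the pairs used in (b) when $4u_\ell>a$.

\begin{rem}
Problem 2 of \cite[Section 1.4]{Ab} minimizes $N^{(1)}$ subject to $J\leq\varepsilon$ and, up to rounding, $N^{(1)}=\beta^{(k)}N^{(k)}$ for given $\beta^{(k)}$. With $\beta^{(1)}=1$, Lemma \ref{rate} shows that its solution is asymptotic to $\max_k\beta^{(k)}M(x^{(k)})\log(1/\varepsilon)$. Replacing $x^{(k)}$ by $\ox^{(k)}$ solves this problem within the factor $4$. The pairs of Theorem \ref{pairs}(b), with $\beta^{(\ell)}$ so large that the last term gives the maximum, show that no safe informed rule has a smaller factor for all choices of the $\beta^{(k)}$.
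\end{rem}

\begin{rem}
Theorem 6.1 of \cite{Ab} bounds the loss probability of the finite buffers model by $p_1+\ldots+p_\ell$. Here $p_k$ is the loss probability of the $GI/M^C/1$ queue with capacity $N_k$ that is fed by the first $k$ classes. If $N_k$ is understood as $N^{(1)}+\ldots+N^{(k)}$, this bound does not hold: the true loss probability can be almost as large as its fourth root.

Indeed, let $\ell=2$ and $\alpha^{(1)}=\alpha^{(2)}=1$, so that $J$ is the loss probability. Take $N_k=\lceil M(m_k)L\rceil$ with $L\to\infty$. Lemma \ref{rate}(a) for one class gives $p_1+p_2\leq2\mathrm{e}^{-L}$. By Lemma \ref{rate}(b), $J>\mathrm{e}^{-aL}$ for all large $L$ whenever
\[
a>\frac{M(m_2)-M(m_1)}{M(x^{(2)})}.
\]
In the systems of Theorem \ref{heavy} with $u_2>\frac12$, the right-hand side tends to $1/(4u_2)$. So any $a>\frac14$ occurs, already for Poisson input.
\end{rem}

\section{Concluding remarks}\label{concl}
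For units of length one with independent classes, the distributions of the cumulative contents determine each asymptotically optimal quota to within the factor $4$ and their sum to within the factor $\kappa_\ell$. Rule \eqref{rule} attains both constants, and neither can be improved from these distributions alone. More accurate quotas require further information about the input, such as the values of $\widehat B$ that enter \eqref{wk}.

The optimal total ratio of informed rules is determined here only for $\ell=2$. For $\ell\geq3$ we have shown that it is at most $\kappa_\ell$, and it may be smaller. We have not treated units of random length or the minimization of the depletion rate $C$.

\section*{APPENDIX A: Proof of Lemma \ref{rate}}
Fix $k$, write $w=w_k$, and let $s$ attain the maximum in \eqref{wk}. Since $W_k(0)=0$ and $W_k(s_k)=s_k$, we have $0<s\leq s_k\leq w$. Put
\[
Z_n=(1+w)^{S_k(n)-S_{k-1}(n)}(1+s)^{S_{k-1}(n)} .
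\]
This is a product of independent factors with mean $(1+\pi_{k-1}s+\pi^{(k)}w)/(1+\psi(s))=1$. So it is a positive martingale.

\smallskip
(a) Use representation \eqref{sup}, and let $j$ be a time at which $S_k$ attains its maximum. Since $\Q_{k-1}\geq\max\{0,S_{k-1}(j)\}$,
\[
\Q^{(k)}\leq S_k(j)-S_{k-1}(j)+\min\{0,S_{k-1}(j)\}.
\]
As $0<s\leq w$, it follows that $(1+w)^{\Q^{(k)}}\leq Z_j$. The maximal inequality for positive martingales proves (a) for infinite buffers.

A service step with $X$ possible departures changes the content $q^{(i)}$ of the $i$th buffer to $(q^{(i)}-(X-q_{i-1})^+)^+$. This map is nondecreasing in every coordinate. So if both models start empty and use the same $(K_n,X_n)$, each finite buffer always holds at most as many units as the corresponding infinite one. The finite chain therefore has a unique stationary distribution on the states accessible from the empty one, and it is dominated by that of the infinite model. This proves (a) for finite buffers. It also shows that in both models the stationary probability of the empty state is at least $1-\varsigma_\ell$.

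\smallskip
(b) Let $\widetilde\PP$ be the measure with density $Z_n$ on the first $n$ pairs $(K_i,X_i)$. Under it the pairs are still independent and identically distributed, and $\widetilde\E X_1=(1+s)\psi'(s)/(1+\psi(s))$ is finite. The drifts of $S_{k-1}$ and $S_k$ become
\[
D_{k-1}=\frac{(1+s)(\pi_{k-1}-\psi'(s))}{1+\psi(s)},\qquad D_k=D_{k-1}+\frac{\pi^{(k)}(1+w)}{1+\psi(s)} .
\]
If $s<s_k$, then $W_k'(s)=0$, so $D_{k-1}=0<D_k$. If $s=s_k$, then $w=s$ and $W_k'(s)\geq0$, so $D_{k-1}\leq0$. In this case $D_k$ has the sign of $\pi_k-\psi'(s_k)=-s_kh'(s_k)$, which is positive by Lemma \ref{tangent}. In both cases
\[
D_{k-1}\leq0<D_k,\qquad\widetilde\E\log Z_1=\theta D_k,\qquad\text{where }\theta=\log(1+w)=\frac1{M(x^{(k)})}.
\]
Start the infinite buffers empty. By the strong law of large numbers the following hold $\widetilde\PP$-almost surely. The largest value of the $(k-1)$st cumulative content during the first $n$ steps is $o(n)$. The content of the $k$th buffer after $n$ steps is $D_kn+o(n)$. Finally, $\log Z_n=\theta D_kn+o(n)$.

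We now argue by induction on $k$. Write $L=\log(1/\varepsilon)$. Suppose that the assertion holds for the classes before $k$, but that $N^{(k)}\leq aL$ along a subsequence, where $0<a<1/\theta$. Choose $b$ and $b'$ with $a\theta<b\theta<b'<1$, and put $n=\lceil bL/D_k\rceil$. By the induction hypothesis the first $k-1$ quotas exceed a fixed positive multiple of $n$. Let $\mathcal E$ be the event that the first $k-1$ buffers stay below their quotas during $n$ steps, the $k$th buffer holds at least $N^{(k)}$ units after $n$ steps, and $Z_n\leq\mathrm{e}^{b'L}$. Then $\widetilde\PP(\mathcal E)\to1$, so $\PP(\mathcal E)\geq\frac12\varepsilon^{b'}$ for small $\varepsilon$.

Classes of lower priority do not affect the first $k$ buffers. On $\mathcal E$ these buffers therefore evolve identically in the two models until an arrival finds $N^{(k)}$ units in the $k$th one. Hence in either model, on $\mathcal E$, one of the first $n+1$ arrivals finds at least $N^{(k)}$ units there. Applying this to the stationary system on the event that it is initially empty, we get
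\[
(n+1)\frac{J^{(k)}}{\pi^{(k)}}\geq\frac{1-\varsigma_\ell}2\,\varepsilon^{b'} .
\]
Since $n=O(L)$ and $b'<1$, this contradicts $\alpha^{(k)}J^{(k)}\leq\varepsilon$.

\section*{APPENDIX B: Deriving \eqref{exact}}
We use a generating function in the low priority coordinate only. For Markovian queues this device is due to Cohen; see \cite[Section 2]{ZK}. Let $k\geq2$ and $\Phi(w)=\E(1+w)^{\Q^{(k)}}$. By Lemma \ref{rate}(a), $\Phi$ is analytic on $(-1,w_k)$.

Take $\sigma$ slightly greater than $s_{k-1}$, so that $\omega=W_k(\sigma)$ lies in $(-1,0)$. Put $z=1/(1+\sigma)$ and
\[
a_i=\E\big[(1+\omega)^{\Q^{(k)}}\,\mathbf I\{\Q_{k-1}=i\}\big].
\]
If the $(k-1)$st cumulative content is positive at the end of a step, no unit of class $k$ was served during that step. Stationarity therefore gives, for $i\geq1$,
\[
a_i=\sum_{n\geq0}\PP\{X_1=n\}\Big[\pi_{k-1}a_{i+n-1}+\big(1-\pi_{k-1}+\pi^{(k)}\omega\big)a_{i+n}\Big].
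\]
The sequence $a_0z^i$ satisfies the same equations, because $1/R(z)=1+\pi_{k-1}\sigma+\pi^{(k)}\omega$. The difference of the two solutions is bounded and vanishes at $i=0$. The coefficients of the equations are nonnegative and have sum $1+\pi^{(k)}\omega<1$, so this difference is zero. Consequently
\[
\Phi(\omega)=\frac{a_0}{1-z},\qquad\frac1{1-\omega/s_k}=\E(1+\omega)^{\Q_k}=\frac{a_0}{1-z(1+\omega)} .
\]
Eliminating $a_0$, we obtain
\[
\Big(1-\frac{W_k(\sigma)}{s_k}\Big)\Phi\big(W_k(\sigma)\big)=1-\frac{W_k(\sigma)}\sigma .
\]
Now let $0<w<w_k$, and let $s$ be the largest solution of $W_k(s)=w$ in $(0,s_{k-1})$. On $[s,s_{k-1}]$ we have $0\leq W_k\leq w$. Both sides of the last identity are therefore analytic in $\sigma$ on an open interval containing $[s,s_{k-1}]$. So the identity holds at $\sigma=s$, which is \eqref{exact}.

\end{document}
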